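# Neural networks with fourth order connections and no spurious attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the fourth order correction in the Truncated model of Arenzon and de Almeida can remove all spurious states of the Hopfield network. For $P$ random patterns on $N$ binary neurons, and zero temperature random sequential dynamics with the self couplings retained, the answer changes when the weight $\varepsilon$ of the correction crosses 2. If $\varepsilon>2$ and $P$ is below an explicit multiple of $N/\ln N$, then with high probability the network converges from every initial state to a stored pattern or its inverse. If moreover $P^3\ln N=o(N)$, the mean number of updates needed is $O(N^2)$. If $0<\varepsilon<2$, all mixtures of three patterns are fixed points for $P$ up to a small multiple of $N/\ln N$. At small extensive load, the same value of $\varepsilon$ separates spurious energy valleys of depth $O(P)$ from spurious valleys of depth of order $N$.

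## 1 INTRODUCTION

Connections among more than two neurons are usually added to the Hopfield model [1] in order to store more patterns [2,3]. Limited capacity is only one of its defects, however. The network also has attractors that it was never taught, the simplest being the mixtures of three patterns [4]. Raising the order of the Hebb rule does not remove them. Gayrard [5] constructs large families of mixtures and proves that they are fixed points for the monomial energies of every degree, up to loads of the same order as those at which the patterns themselves are fixed.

The Truncated model of Arenzon and de Almeida [6] has a different kind of high order term. It comes from expanding the product energy $N\prod_\mu(1-m_\mu^2)$, and its fourth order term, of weight $\varepsilon$, penalizes overlapping with two patterns at once. Ref. [6] uses the replica method to study states that overlap with at most one pattern. It also reports that, for $\varepsilon=0.5$ and large load, simulations from random initial states detect no spurious states. This suggests a question that is not asked there. Is there a weight for which the network has no spurious attractor at all, whatever its initial state?

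We show that for random patterns, and for $P$ up to a multiple of $N/\ln N$, every $\varepsilon>2$ has this property and no $\varepsilon\in(0,2)$ has it. This load is of the same order as the exact storage capacity of the Hopfield model [7]. The dynamics is the random sequential one, with the self couplings kept in the local field. The property is stronger than the absence of spurious fixed points, since a trajectory cannot wander forever either. For $P^3\ln N=o(N)$ we also prove that convergence takes polynomial time.

The closest earlier results concern continuous variables. Haken's synergetic computer [8] uses the same quartic competition between order parameters and has no spurious minima, but its state is an unconstrained real vector and its order parameters are defined through adjoint patterns. Ge, Huang, Jin and Yuan [9] showed that noisy gradient descent leaves the saddle points of related quartic functions in polynomial time. Roudi and Treves [10] found, in mean field theory, that symmetric mixtures can be unstable for threshold-linear units.

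With binary neurons the overlaps are confined to a polytope, whose corners can trap the network. These corners are responsible for the threshold $\varepsilon=2$, and most of the work below consists in controlling them. We know of no published proof of convergence from every state for a binary network with couplings of fixed order, no hidden units and a growing number of random patterns.

Section 2 defines the model and states the results. Section 3 solves the zero temperature mean field equations for $\varepsilon>2$ and shows that their spurious solutions are unstable. Section 4 applies this to the dynamics, and section 5 contains the conclusions.

## 2 THE MODEL

### 2.1 Energy and Dynamics

The patterns $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ have independent unbiased entries, and $\alpha=P/N$. Write $\xi_i=(\xi_i^1,\dots,\xi_i^P)$. A state $S\in\{\pm1\}^N$ has overlap vector $m=\frac1N\sum_iS_i\xi_i$ and energy

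$$E=-\frac N2\sum_\mu m_\mu^2+\frac{N\varepsilon}2\sum_{\mu<\nu}m_\mu^2m_\nu^2 .\tag{1}$$

Let $|\cdot|$ be the Euclidean norm, and put $r=1/\varepsilon$, $y=|m|^2$ and $\theta=y-r$. Up to a constant, $E=N\varepsilon F(m)$, where

$$F=\frac14\Big(\theta^2-\sum_\mu m_\mu^4\Big),\qquad t_\mu:=-\partial_\mu F=m_\mu(m_\mu^2-\theta),\qquad \nabla^2F=\theta\,\mathrm{Id}+2mm^T-3\,\mathrm{diag}(m_\mu^2).\tag{2}$$

In one update a neuron $i$ is chosen uniformly at random and set to

$$S_i\leftarrow\operatorname{sgn}h_i,\qquad h_i=\xi_i\cdot t,\tag{3}$$

with a fair coin deciding when $h_i=0$. Neuron $i$ is *unstable* if $S_ih_i\le0$. A *fixed point* is a state with no unstable neuron.

Rule (3) is the local field dynamics of ref. [6], applied to one neuron at a time. We normalize $\varepsilon$ as in the energy and the saddle point equations of that paper; the update rule printed there corresponds to $\varepsilon/2$. The field includes the self couplings, so a flip may raise the energy by $O(\alpha)$.

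### 2.2 Results

"With high probability" (w.h.p.) refers to the patterns, as $N\to\infty$ with $\varepsilon$ fixed. A *triple mixture* is one of the $8\binom P3$ states $\operatorname{sgn}(\pm\xi^\lambda\pm\xi^\mu\pm\xi^\nu)$ with $\lambda<\mu<\nu$.

**Theorem 1.**

*(a) Let $\varepsilon>2$, $0<\eta<1$ and*

$$P\le\frac{(1-\eta)N}{4(\varepsilon-1)^2\ln N}.$$

*W.h.p. the fixed points are exactly the states $\pm\xi^\mu$, and from every initial state the dynamics reaches one of them with probability one.*

*(b) Let $0<\varepsilon<2$. There is $c>0$ such that, for $3\le P\le cN/\ln N$, w.h.p. every triple mixture is a fixed point.*

**Theorem 2.** *Let $\varepsilon>2$ and $P^3\ln N=o(N)$. W.h.p., from every initial state, the mean number of updates needed to reach one of the states $\pm\xi^\mu$ is at most $C(\varepsilon)N^2$.*

**Theorem 3.**

*(a) Let $\varepsilon>2$ and $\delta>0$. There are $\alpha_0,C>0$ such that for $P\le\alpha_0N$ the following holds w.h.p. From every state, some sequence of at most $CN$ flips, each of a currently unstable neuron, leads to a state with $\max_\mu|m_\mu|>1-\delta$. Along it the energy never exceeds its initial value by more than $CP$.*

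*(b) Let $\varepsilon>0$. For every small enough $\delta>0$ there are $\alpha_0,c>0$ such that for $P\le\alpha_0N$ the following holds w.h.p. Flipping any $\lfloor\delta N\rfloor$ neurons of any pattern raises the energy by at least $cN$. If $\varepsilon<2$, the same is true of every triple mixture.*

The value 2 is easy to guess. A triple mixture has overlaps close to $(\frac12,\frac12,\frac12)$, so its three large fields $t_\mu$ are close to $\frac12(r-\frac12)$, which changes sign at $\varepsilon=2$. What has to be proved is that no other state survives longer, however many patterns it involves and however asymmetric it is.

## 3 MEAN FIELD THEORY

### 3.1 Averages over the Cube

Let $x$ be uniform on $\{\pm1\}^P$, and write $\mathbb E[X;G]=\mathbb E[X1_G]$. With $\operatorname{sgn}0=0$, define

$$\Phi(w)=\mathbb E[x\operatorname{sgn}(w\cdot x)],\qquad\psi(w)=w\cdot\Phi(w)=\mathbb E|w\cdot x|.$$

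Let $\Phi_N$ and $\psi_N$ be the same averages taken over $x=\xi_1,\dots,\xi_N$. Every state satisfies $w\cdot m\le\psi_N(w)$, and Bessel's inequality gives $|\Phi|\le1$. Flipping one coordinate of $x$, or exchanging two, shows that

$$w_\mu\ge0\ \Rightarrow\ \Phi_\mu(w)\ge0,\qquad w_\mu\ge w_\nu\ \Rightarrow\ \Phi_\mu(w)\ge\Phi_\nu(w).\tag{4}$$

We use three known results, all uniform in the dimension.

* **Szarek's inequality** [11]: $\psi(w)\ge|w|/\sqrt2$. Hence $|\Phi(w)|\ge1/\sqrt2$ for $w\ne0$, a bound of Gotsman and Linial [12].
* **The Kolmogorov–Rogozin inequality** [13, Ch. III]: for $\ell>0$, $\Pr(|w\cdot x|\le\ell)\le C\big(\sum_\mu\min(1,w_\mu^2/\ell^2)\big)^{-1/2}$.
* **The robust Chow theorem** ([14]; [15, Theorem 7]): let $f_n$ be $\pm1$-valued affine threshold functions on cubes, and let $|g_n|\le1$. If $\mathbb E[f_n-g_n]\to0$ and $|\mathbb E[x(f_n-g_n)]|\to0$, then $\mathbb E|f_n-g_n|\to0$.

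Unless stated otherwise, $C$ and $c$ denote positive constants that may depend on $\varepsilon,\delta,\eta$, but not on $N$, $P$ or the state.

**Lemma 1.** *There is an absolute constant $C$ such that, for $\alpha\le1/C$ and $\rho=C\sqrt{\alpha\ln(e/\alpha)}$, the following hold w.h.p.*

*(R1) $\frac1N\sum_i(\xi_i\cdot w)^2\le4|w|^2$ for all $w$. Equivalently, $|\frac1N\sum_i\sigma_i\xi_i|^2\le\frac4N\sum_i\sigma_i^2$ for all $\sigma\in\mathbb R^N$.*

*(R2) $\big|\frac1N\sum_i\xi_i1_H(\xi_i)-\mathbb E[x;H]\big|\le\rho$ for every affine half-space $H$.*

*(R3) $|\sum_{i\in\Lambda}\sigma_i\xi_i|^2\le Cd\,(P+d\ln(eN/d))$ for every set $\Lambda$ of $d\ge1$ neurons and all signs $\sigma_i$.*

*Proof.* (R1) is the standard bound on the norm of a matrix of independent signs [16, Theorem 5.39]. For the other two it suffices, at the cost of a factor 2 in the norm, to test against $w$ in a $\frac12$-net of the unit sphere with at most $5^P$ points. Hoeffding's inequality and a union bound over $d$, the net and the at most $(2eN/d)^d$ signed sets give (R3).

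The functions $g(x)=(w\cdot x)1_H(x)$ have variance at most 1. By symmetrization [17, §II.3], for $Ns^2\ge8$,

$$\Pr\Big(\sup_g\Big|\frac1N\sum_ig(\xi_i)-\mathbb Eg\Big|>s\Big)\le4\Pr\Big(\sup_g\Big|\frac1N\sum_i\epsilon_ig(\xi_i)\Big|>\frac s4\Big),$$

where the $\epsilon_i$ are independent signs. Condition on patterns satisfying (R1). Each $g$ then contributes a probability of at most $2e^{-Ns^2/128}$. By Sauer's lemma, half-spaces cut out at most $(eN/(P+1))^{P+1}$ subsets of the sample. A union bound with $s=\rho/2$ gives (R2). ∎

By (R1), $|m|\le2$ for every state. By (R2), $|\Phi_N(w)-\Phi(w)|\le2\rho$ and $|\psi_N(w)-\psi(w)|\le2\rho|w|$.

Given $k$, let $A=\{1,\dots,k\}$, let $B$ be the set of remaining indices, and let $\mathbf 1$ be the indicator vector of $A$. On the cube, each set $\{x_A=\zeta,\ w\cdot x>0\}$ is a half-space. So the last two estimates also hold, with an extra factor $2^k$, for averages restricted by any condition on $x_A$.

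The symmetric mixture of $k$ patterns has $\Phi(\mathbf 1)=b_k\mathbf 1$, where $b_{2j}=b_{2j+1}=4^{-j}\binom{2j}j$. Since $b_{2j+2}/b_{2j}=(2j+1)/(2j+2)$, the quantity $(k-1)b_k^2$ increases along odd $k$ and along even $k$. It equals $\frac12$ at $k=3$, $\frac{125}{256}$ at $k=6$ and $\frac{8575}{16384}$ at $k=8$. Thus, for $k\ge2$,

$$(k-1)b_k^2<\tfrac12\iff k\in\{2,4,6\}.\tag{5}$$

Using $|w\cdot x|\ge(w\cdot x)\operatorname{sgn}(\mathbf 1\cdot x)$ where $\mathbf 1\cdot x\ne0$ gives

$$\psi(w)\ge b_k\,w\cdot\mathbf 1+\mathbb E\big[|w\cdot x|;\ \mathbf 1\cdot x=0\big].\tag{6}$$

Finally, let $k$ be even and let $u\perp\mathbf 1$ be supported on $A$. The event $\mathbf 1\cdot x=0$ has probability $b_k$. Given this event, $(u\cdot x)^2$ has mean $k|u|^2/(k-1)$. Since $|u\cdot x|\le\sqrt k|u|$,

$$\mathbb E\big[|u\cdot x|;\ \mathbf 1\cdot x=0\big]\ge\tau_k|u|,\qquad\tau_k=\frac{b_k\sqrt k}{k-1}.\tag{7}$$

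### 3.2 The $T=0$ Equations

For the rest of section 3 we take $\varepsilon>2$, that is, $r<\frac12$.

At zero temperature and zero load the mean field equation is $m=\Phi(t)$. If the neurons with zero field are allowed arbitrary values, a solution still satisfies $t\cdot m=\psi(t)$. The next proposition finds the mixed solutions of this weaker equation with $t\neq0$.

**Proposition 2.** *Let $k\ge2$ and $m\in(0,\infty)^k$. Suppose that $0<\theta\le m_\mu^2$ for all $\mu$, that $t\ne0$, that $t\cdot m=\psi(t)$, and that $m\cdot\mathbf 1\le kb_k$. Then $k\in\{2,4,6\}$ and $m=b_k\mathbf 1$.*

*Proof.* Let $a=\lambda t$ be the orthogonal projection of $m$ on the line through $t$. Then $\lambda>0$, all $a_\mu\ge0$, and

$$|a|^2=a\cdot m=\psi(a).$$

Szarek's inequality gives $|a|^2\ge\frac12$. Put $s=a\cdot\mathbf 1$ and $q=\sqrt{\theta+1/\lambda}$. By (2), $a_\mu-m_\mu=\lambda m_\mu(m_\mu^2-q^2)$. Hence

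$$a_\mu-q=\chi_\mu(a_\mu-m_\mu),\qquad\chi_\mu=1+\frac{q^2-\theta}{m_\mu(m_\mu+q)}\in\Big[1,\frac q{\sqrt\theta}\Big],\tag{8}$$

where the upper bound uses $m_\mu\ge\sqrt\theta$.

Since $\chi_\mu>0$ and $a\perp a-m$, we have $0\le(a-q\mathbf 1)\cdot(a-m)=q(m\cdot\mathbf 1-s)$. Therefore

$$s\le kb_k.\tag{9}$$

Let $n=s^2/|a|^2$. The squared distance from $\mathbf 1$ to the line through $a$ is $k-n$, so (8) gives

$$k-n\le|a/q-\mathbf 1|^2\le\frac{|a-m|^2}\theta=\frac{\theta+r-|a|^2}\theta .$$

Thus $|a|^2\le r+\theta(n-k+1)$. As $|a|^2\ge\frac12>r$, the bracket is positive. Also $k\theta\le y=\theta+r$, so $\theta\le r/(k-1)$. It follows that $|a|^2\le rn/(k-1)$, which is

$$|a|^2\le\beta s,\qquad\beta=\sqrt{r/(k-1)}.\tag{10}$$

By (6), $|a|^2\ge b_ks$. Hence $(k-1)b_k^2\le r$, and $k\in\{2,4,6\}$ by (5).

It remains to show that $u=a-(s/k)\mathbf 1$ vanishes. By (6), (7) and (9),

$$b_ks+\tau_k|u|\le|a|^2=s^2/k+|u|^2\le b_ks+|u|^2 .$$

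If $u\ne0$, then $|u|\ge\tau_k$. Together with (9) and (10), the first inequality then gives $\tau_k^2\le(\beta-b_k)kb_k$, that is,

$$r\ge(k-1)b_k^2\big(1+(k-1)^{-2}\big)^2 .$$

For $k=2,4,6$ the right side is $1$, $\frac{25}{48}$ and $\frac{169}{320}$. All three exceed $\frac12$, so $u=0$.

The function $m_\mu\mapsto t_\mu$ is strictly increasing for $m_\mu\geq\sqrt\theta$, so all the $m_\mu$ are equal. The equation $t\cdot m=\psi(t)$ now gives $m=b_k\mathbf 1$. ∎

### 3.3 Almost Stationary States

The dynamics and the properties (R1)–(R3) are unchanged by permuting the patterns or reversing their signs. When examining a state we may therefore assume that it is *ordered*, meaning $m_1\ge m_2\ge\dots\ge0$. Define

$$D=\frac1N\sum_i(\operatorname{sgn}h_i-S_i)\xi_i=\Phi_N(t)-m,\qquad\Gamma=t\cdot D=\frac1N\sum_i\big(|h_i|-S_ih_i\big)\ge0 .$$

The mean change of $m$ in one update is $D/N$, and $\Gamma$ vanishes at a fixed point.

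**Lemma 3.** *Consider a sequence of pattern sets satisfying (R1) and (R2) with $\rho\to0$, and ordered states with $m_1\le1-\delta$ and $\Gamma\to0$. Along a subsequence, one of the following holds, with convergence of $m$ in Euclidean norm.*

*(a) $m_1\to0$, and $y\to0$ or $y\to r$.*

*(b) $m\to b\mathbf 1$ for some $k\ge2$ and $0<b<b_k$.*

*(c) $m\to b\mathbf 1$ for some $k\in\{2,4,6\}$ and $b=b_k$.*

*In cases (b) and (c), $\theta$ has a limit in $(0,b^2]$.*

*Proof.* Pad the vectors with zeros, and pass to a subsequence along which $|t|$ converges, $\theta\to\theta^*$, and $m_\mu\to m^*_\mu$ for each $\mu$.

Suppose first that $|t|^2=\sum_\mu m_\mu^2(m_\mu^2-\theta)^2\to0$. If $\theta^*<0$, then $y\to0$. If $\theta^*=0$, then $m_1\to0$ and $y\to r$. If $\theta^*>0$, then $m\to b\mathbf 1$ with $b^2=\theta^*$ and $(k-1)b^2=r$. The bound $m\cdot\mathbf 1\le\psi_N(\mathbf 1)$ gives $b\le b_k$, and equality forces $k\in\{2,4,6\}$ by (5).

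Suppose now that $\lim|t|>0$. Since $t\cdot m=\psi(t)+o(1)$, Szarek's inequality gives $\lim y\ge\frac12$, so $\theta^*>0$. The set $J=\{\mu:(m_\mu^*)^2>\theta^*\}$ is therefore finite. Let $t_J$ be the restriction of $t$ to $J$. By Jensen's inequality,

$$t_J\cdot m\le\psi(t_J)+o(1)\le\psi(t)+o(1)=t\cdot m+o(1).$$

So $\sum_{\mu\notin J}m_\mu^2(m_\mu^2-\theta)\ge-o(1)$. By the ordering, $m_\mu^2\le\theta+o(1)$ uniformly for $\mu\notin J$. Hence $\sum_{\mu\notin J}m_\mu^2|m_\mu^2-\theta|\to0$.

It follows that $m\to m^*$ in norm, and that $m^*$ has finitely many nonzero coordinates, say $k$, each at least $\sqrt{\theta^*}$. The limit satisfies $t\ne0$, $t\cdot m=\psi(t)$ and $m\cdot\mathbf 1\le kb_k$. If $k=1$, this gives $m_1^*=1$, which is excluded. Otherwise Proposition 2 gives (c). ∎

### 3.4 Instability of the Spurious Solutions

We now show that near each of these solutions many neurons are free to move towards the leading pattern. For an ordered state, let $\mathcal U$ be the set of unstable neurons with $S_i\ne\xi_i^1$. Let $e_1$ be the first unit vector, and define

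$$z_\mu=m_\mu(m_1^2-m_\mu^2),\qquad v=ye_1-m_1m .$$

The vector $z$ vanishes when the nonzero overlaps are all equal. The vector $v$ is orthogonal to $m$ and points towards the first pattern. Theorems 1 and 3 need only part (ii) of the next lemma.

**Lemma 4.** *For every $\delta>0$ there is $\kappa\in(0,1)$ with the following property. If (R1) and (R2) hold with $\rho\le\kappa$, then every ordered state with $m_1\le1-\delta$ satisfies:*

*(i) $\Gamma\ge\kappa\,m_1|z|$.*

*(ii) If $\Gamma\le\kappa$, then $|\mathcal U|\ge\kappa N$.*

*(iii) If $\Gamma\le\kappa$ and $y\ge r/4$, then either $D_1\ge\kappa$, or at least $\kappa N$ neurons of $\mathcal U$ have $-S_i\,\xi_i\cdot v\ge\kappa$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\kappa\to0$. Along it $\Gamma\to0$, so we may assume that one of the cases of Lemma 3 holds. In each case we show that (i)–(iii) eventually hold with a fixed positive constant.

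**Part (i).** In case (a), Szarek's inequality gives $\Gamma\ge(1/\sqrt2-\sqrt r-o(1))|t|$. In case (b), (6) gives $t\cdot m\le(b/b_k)\psi(t)+o(|t|)$, so again $\Gamma\ge c|t|$. This suffices, because $m_1z=t_1m-m_1t$ has norm at most $3|t|$.

In case (c), let $u$ be the component of $t$ orthogonal to $\mathbf 1$, and let $T=\{i:\xi_i\cdot\mathbf 1=0\}$. Since $\psi_N(\mathbf 1)-m\cdot\mathbf 1\to0$, all but $o(N)$ neurons outside $T$ have $S_i=\operatorname{sgn}(\xi_i\cdot\mathbf 1)$. By (R1),

$$\frac1N\sum_{i\in T}S_i\xi_i=m-\Phi_N(\mathbf 1)+o(1)\to0 .$$

On $T$ we have $h_i=\xi_i\cdot u$. Keeping only these neurons in $\Gamma$ and using (R2),

$$\Gamma\ge\mathbb E\big[|u\cdot x|;\ \mathbf 1\cdot x=0\big]-o(|u|).$$

By Jensen's inequality, (7) and Szarek's inequality, the expectation is at least $\max(\tau_k|u_A|,\,b_k|u_B|/\sqrt2)$. So $\Gamma\ge c|u|$.

Since $0<\lim\theta\le b^2$, we have $z_a\le C(m_1-m_a)\le C(t_1-t_a)$ for $a\in A$, and $|z_B|\le|m_B|\le C|t_B|$. Hence $|z|\le C|u|$, which proves (i).

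**Parts (ii) and (iii) in case (a).** We first show that $D_1\ge-o(1)$. If $t_1\ge0$, this follows from (4) and $m_1\to0$. If $t_1<0$, then $y>r$ and $|t_\mu/t_1|\ge m_\mu/m_1$ for all $\mu$. The Kolmogorov–Rogozin inequality then gives

$$|\Phi_1(t)|\le\Pr\Big(\Big|\sum_{\mu>1}t_\mu x_\mu\Big|\le|t_1|\Big)\le\frac{Cm_1}{\sqrt{y-m_1^2}}\to0 .$$

Each unstable neuron contributes a term of modulus 1 or 2 to $ND_1$, and this term is positive exactly on $\mathcal U$. Suppose that $|\mathcal U|=o(N)$ along a subsequence. Then only $o(N)$ neurons are unstable, so $t\ne0$, and $D\to0$ by (R1). This gives $|m|=|\Phi(t)|+o(1)\ge1/\sqrt2-o(1)$, contradicting $\lim y\le r$. So (ii) holds.

If $y\ge r/4$, then $v\to re_1$. By (R1), all but $o(N)$ neurons of $\mathcal U$ have $-S_i\xi_i\cdot v\ge r/2$. So (iii) holds.

**Parts (ii) and (iii) in cases (b) and (c).** Let $\Omega=\{x:x_1=\dots=x_k\}$, an event of probability $p=2^{1-k}$. We write $i\in\Omega$ if $\xi_i\in\Omega$. We claim that

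$$\liminf\ \max\big(D_1,\ |\mathcal U\setminus\Omega|/N\big)>0 .\tag{11}$$

This implies (ii), since $D_1\le2|\mathcal U|/N$. It also implies (iii). Indeed $v\to b^2(ke_1-\mathbf 1)$, so by (R1) all but $o(N)$ neurons of $\mathcal U\setminus\Omega$ have $-S_i\xi_i\cdot v\ge b^2$.

Suppose that (11) fails. Along a subsequence, $D_1\le o(1)$ and $|\mathcal U\setminus\Omega|=o(N)$. We pass to further subsequences as needed.

*Step 1: outside $\Omega$ the state is close to a threshold function.* For $a\in A$ we eventually have $t_1\ge t_a$, so (4) gives

$$\frac1N\sum_i(\xi_i^1-\xi_i^a)(\operatorname{sgn}h_i-S_i)=D_1-D_a\ge-o(1).$$

The nonzero terms come from the unstable neurons with $\xi_i^1\ne\xi_i^a$. They have modulus 2 or 4 and are positive only on $\mathcal U\setminus\Omega$. Hence only $o(N)$ neurons outside $\Omega$ are unstable.

Let $f(x)=\operatorname{sgn}(t\cdot x)$ where $t\cdot x\ne0$, and $f(x)=-x_1$ elsewhere. This is an odd $\pm1$-valued threshold function, obtained by lowering $t_1$ slightly. Stable neurons have $S_i=f(\xi_i)$. Also

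$$\mathbb E[x_1f]\le\Phi_1(t)\le m_1+o(1).\tag{12}$$

*Step 2: the contribution of $\Omega$.* As $g$ ranges over the functions of $x_B$ with $|g|\le1$, the vectors $p\,\mathbb E[(\mathbf 1+x_B)g]$ form a convex set with support function $w\mapsto\mathbb E[|w\cdot x|;\Omega]$. By (R2), for every unit vector $w$,

$$w\cdot\frac1N\sum_{i\in\Omega}S_i\xi_i\le\frac1N\sum_{i\in\Omega}|w\cdot\xi_i|\le\mathbb E[|w\cdot x|;\Omega]+4\rho .$$

So $\frac1N\sum_{i\in\Omega}S_i\xi_i$ lies within $4\rho$ of that set. With Step 1, there is a $g$ such that

$$m=\mathbb E[xf;\Omega^c]+p\,\mathbb E[(\mathbf 1+x_B)g]+o(1).\tag{13}$$

For $\zeta\in\{\pm1\}^A$ write $f_\zeta=f(\zeta,\cdot)$, and let $\gamma=\lim\mathbb Eg$. By (13) and the oddness of $f$,

$$m_a-\mathbb E[x_af]=p(\mathbb Eg-\mathbb Ef_{\mathbf 1})+o(1)\qquad(a\in A).\tag{14}$$

In particular $\mathbb E[(x_a-x_{a'})f]\to0$ for $a,a'\in A$. Let $x'$ be $x$ with these two coordinates exchanged. The function $(x_a-x_{a'})(f(x)-f(x'))$ has constant sign, so $\mathbb E|f(x)-f(x')|\to0$.

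The limit of $\mathbb Ef_\zeta$ thus depends only on $j=\sum_a\zeta_a$. Call it $\phi_j$. It is odd in $j$. It is also monotone in $j$, because $f$ is monotone in $x_1$. From (12)–(14),

$$\gamma\ge\phi_k,\qquad b=p\gamma+\mathbb E\big[\tfrac jk\phi_j;\ |j|<k\big].\tag{15}$$

*Step 3: $k=2$.* Here $\phi_0=0$, so $\gamma=2b>0$. By oddness, $\mathbb E[x_Bf_{(1,-1)}]=\mathbb E[x_Bf_{(-1,1)}]$. Since $m_B\to0$, (13) gives $\mathbb E[x_B(f_{(1,-1)}+g)]\to0$.

Apply the robust Chow theorem to $f_{(1,-1)}$ and $\tilde g(x_B)=\frac12(g(-x_B)-g(x_B))$. It gives $\mathbb E|\tilde g|\to1$. The even part of $g$ is bounded in modulus by $1-|\tilde g|$, so $\gamma=0$. This is a contradiction.

*Step 4: $k\ge3$.* The event $|j|=k-2$ has probability $kp$. If $\phi$ is nondecreasing, (15) gives $\gamma\ge|\phi_{k-2}|$. If $\phi$ is nonincreasing, it gives $0<b\le p\gamma-(k-2)p|\phi_{k-2}|$, so $\gamma>|\phi_{k-2}|$.

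We show that $|\phi_j|=1$ for $|j|<k$. This is clear if $t_B=0$. Otherwise let $Y=t_B\cdot x_B/|t_B|$ and

$$I(s)=\max\{\mathbb E[Y\varphi]:\ |\varphi|\le1,\ \mathbb E\varphi=s\},\qquad-1\le s\le1 .$$

The function $I$ is even and concave, with $I(\pm1)=0$ and $I(0)=\mathbb E|Y|\ge1/\sqrt2$. By the Cauchy–Schwarz inequality, $|I(s)-I(s')|\le\sqrt{2|s-s'|}$. We may therefore assume that these functions converge uniformly, and we also call the limit $I$.

Each $f_\zeta$ is an increasing threshold function of $Y$, so it attains the maximum for its own mean. Project (13) on $t_B/|t_B|$, and use $m_B\to0$ and $-\mathbb E[Yg]\le I(\mathbb Eg)$. In the limit,

$$kp\,I(\phi_{k-2})\le\mathbb E\big[I(\phi_j);\ |j|<k\big]\le p\,I(\gamma)\le p\,I(\phi_{k-2}).$$

All four terms must vanish. Since $I(s)\ge(1-|s|)/\sqrt2$, we get $|\phi_j|=1$ for $|j|<k$.

As $\phi$ is odd, $k$ must be odd. As $\gamma\le1$, the nonincreasing alternative is impossible. So $\gamma=1$ and $\phi_j=\operatorname{sgn}j$, and (15) gives $b=b_k$. Neither (b) nor (c) allows $b=b_k$ with $k$ odd. This proves (11). ∎

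## 4 THE DYNAMICS

We assume (R1)–(R3) throughout. Flipping neuron $i$ changes $m$ by $\Delta_i=-2S_i\xi_i/N$, and $|\Delta_i|^2=4\alpha/N$. The Hessian in (2) is bounded on $|m|\le2$. Write $M=\max_\mu|m_\mu|$.

### 4.1 Extensive Load

*Proof of Theorem 3(a).* Take $\kappa$ from Lemma 4, and take $\alpha_0$ so small that $\rho\le\kappa$. Flipping an unstable neuron $i$ changes $F$ by at most

$$-t\cdot\Delta_i+C|\Delta_i|^2\le\frac{-2|h_i|+C\alpha}N .\tag{16}$$

Consider an ordered state with $M\le1-\delta$. If $\Gamma>\kappa$, some unstable neuron has $|h_i|>\kappa/2$, and we flip it. This lowers $M$ by at most $2/N$. If $\Gamma\le\kappa$, we flip a neuron of $\mathcal U$, which exists by Lemma 4(ii). This raises $M$ by $2/N$.

In both cases $-F+\kappa M/4$ increases by at least $(\kappa/2-C\alpha)/N$, which exceeds $\kappa/(4N)$ for small $\alpha_0$. This function is bounded, so $M>1-\delta$ is reached within $CN$ flips. By (16), each flip raises $E$ by at most $C\alpha$. The total rise is therefore at most $CP$. ∎

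*Proof of Theorem 3(b).* After relabelling, a pattern or a triple mixture is $S_i=\operatorname{sgn}(\xi_i\cdot\mathbf 1)$ with $k=1$ or $k=3$. By (R2),

$$m=b_k\mathbf 1+O(\rho),\qquad t=\lambda_k\mathbf 1+O(\rho),\qquad\lambda_1=r,\quad\lambda_3=\tfrac12\big(r-\tfrac12\big).\tag{17}$$

Note that $S_i\,\xi_i\cdot\mathbf 1\ge1$ for every $i$, and that $\lambda_3>0$ when $\varepsilon<2$. Let $m'$ be the overlap vector after $d=\lfloor\delta N\rfloor$ distinct neurons are flipped. If $\lambda_k>0$, then (R3) gives

$$F(m')-F(m)\ge t\cdot(m-m')-C|m-m'|^2\ge\frac{2\lambda_kd}N-C\rho-C\delta\big(\alpha+\delta\ln(e/\delta)\big),$$

with $C$ independent of $\delta$. The right side exceeds $\lambda_k\delta$ if first $\delta$ and then $\alpha_0$ is chosen small. ∎

This notion of an energy barrier is Newman's [2].

### 4.2 Exact Retrieval

We start with a signal to noise estimate, as in ref. [7]. Let $\alpha\to0$, and let $S$ be as in (17). The terms $m_\mu^3$ with $\mu>k$ contribute at most $|m_B|^3=o(1)$ to any local field. Hence, uniformly,

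$$S_ih_i=\lambda_kS_i\,\xi_i\cdot\mathbf 1-\theta Z_i+o(1),\qquad Z_i=\frac1N\sum_{\mu>k}\sum_{j\ne i}S_i\xi_i^\mu\xi_j^\mu S_j .\tag{18}$$

The summands of $NZ_i$ are independent signs, so $\Pr(|Z_i|>s)\le2e^{-Ns^2/(2P)}$.

*Proof of Theorem 1(b).* Here $\lambda_3>0$ and $\theta$ is bounded. Choose a constant $s$ with $|\theta|s\le\lambda_3/2$. If $P\le cN/\ln N$ with $c$ small, a union bound over the at most $8NP^3$ pairs of a mixture and a neuron shows that w.h.p. all $|Z_i|\le s$. Then all the fields in (18) are positive. ∎

The next lemma follows the error correction argument of Komlós and Paturi [18].

**Lemma 5.** *Under the hypotheses of Theorem 1(a) there is $\delta>0$ such that the following holds w.h.p. In every state at Hamming distance $d\le\delta N$ from a pattern $\xi^\nu$, at most $d/2$ neurons have $\xi_i^\nu h_i\le0$.*

*Proof.* At a pattern, $\theta=1-r+o(1)$. Take $s=\sqrt{1-\eta/2}/(\varepsilon-1)$. A union bound over the $NP$ pairs of a pattern and a neuron shows that w.h.p. all $|Z_i|\le s$. Since $r-(1-r)s>0$, (18) gives $\xi_i^\nu h_i(\xi^\nu)\ge c$ for all $i$ and $\nu$. This settles $d=0$.

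For $S$ at distance $1\le d\le\delta N$ from $\xi^\nu$, (R1) and (R3) give

$$\sum_i\big(h_i(S)-h_i(\xi^\nu)\big)^2\le CN|m(S)-m(\xi^\nu)|^2\le Cd\big(\alpha+\delta\ln(e/\delta)\big),$$

with $C$ independent of $\delta$. Each neuron with $\xi_i^\nu h_i(S)\le0$ contributes at least $c^2$ to the left side. For small $\delta$ there are at most $d/2$ of them. ∎

By the symmetry $S\to-S$, the lemma also holds for $-\xi^\nu$. It implies that one update changes the distance $d$ by

$$\text{at most }-\frac d{2N}\text{ on average},\qquad1\le d\le\delta N.\tag{19}$$

*Proof of Theorem 1(a).* The states $\pm\xi^\mu$ are fixed by Lemma 5 with $d=0$. From any state, Theorem 3(a) gives a path of positive probability to a state within distance $\delta N/2$ of one of them. By (19), some allowed flip then reduces the distance, and this can be repeated until $d=0$. The dynamics is a finite Markov chain in which these absorbing states are accessible from everywhere. So it is absorbed in one of them with probability one, and it has no other fixed point. ∎

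### 4.3 The Convergence Time

The energy alone gives no bound on the convergence time, because near the solutions in Lemma 3 the self couplings can cancel its mean decrease. We add a term that gains from the random fluctuations there.

*Proof of Theorem 2.* Take $\delta$ from Lemma 5 with $\eta=\frac12$, and $\kappa$ from Lemma 4. Put $s_0=N^{-2/3}$. Let $\omega$ be the convex function with $\omega(s)=0$ for $s\le0$ and $\omega'(s)=\min(s,s_0)$ for $s\ge0$. Define

$$W=yM^2-\sum_\mu m_\mu^4\ge0,\qquad V=-F+K_1\alpha M^3+K_2P\,\omega(W),$$

with constants $K_1,K_2$ chosen below. The hypothesis $P^3\ln N=o(N)$ gives

$$P\sqrt{s_0}\to0,\qquad P\rho\to0,\qquad P^{3/2}\alpha\to0,\qquad\alpha/s_0\to0 .\tag{20}$$

In particular $V$ is bounded.

Let $p_i\in\{0,\frac12,1\}$ be the probability that neuron $i$ flips when it is updated. Then $\sum_ip_i\Delta_i=D$. Write

$$\mathcal LV=\sum_ip_i\big[V(m+\Delta_i)-V(m)\big],$$

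which is $N$ times the mean change of $V$ in one update. We will prove that

$$\mathcal LV\ge c/N\quad\text{whenever }M\le1-\delta .\tag{21}$$

Take the state to be ordered. If $\theta>m_1^2$, then all $t_\mu\le0$ and $t\cdot m\le0$. By Szarek's inequality,

$$\theta>m_1^2\ \Rightarrow\ \Gamma\ge\psi_N(t)\ge|t|/2 .\tag{22}$$

*The term $\omega(W)$.* Suppose that $m\ne0$. The polynomial $W_1=ym_1^2-\sum_\mu m_\mu^4$ is at most $W$ everywhere and equals $W$ at the present state. Its gradient is $2m_1v+4z$. With $\Phi=\Phi(t)$,

$$v\cdot\Phi=\sum_\mu m_\mu^2(\Phi_1-\Phi_\mu)-\sum_\mu m_\mu(m_1-m_\mu)\Phi_\mu .$$

The second sum is at most $|z|/m_1$. By (4), a term of the first sum can be negative only if $t_\mu>t_1$. Since

$$t_1-t_\mu=(m_1-m_\mu)(m_1^2+m_1m_\mu+m_\mu^2-\theta),$$

this requires $\theta>m_1^2+m_\mu^2$, and then $|t_\mu|\ge m_\mu m_1^2$. By (22), the negative terms therefore add up to at least $-C\Gamma/m_1^2$. Using $v\cdot m=0$, (R2) and Lemma 4(i), we obtain

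$$\nabla W_1\cdot D\ge-C(\Gamma/m_1+m_1\rho).$$

Let $w_i=W_1(m+\Delta_i)-W_1(m)=\nabla W_1\cdot\Delta_i+O(\alpha/N)$. Since $\omega$ is nondecreasing,

$$\mathcal L\,\omega(W)\ge-C\omega'(W)\Big(\frac\Gamma{m_1}+m_1\rho+\alpha\Big)+Q,$$

where, by convexity,

$$Q=\sum_ip_i\big[\omega(W+w_i)-\omega(W)-\omega'(W)w_i\big]\ge0 .$$

Now $\omega'(W)\le\sqrt{s_0W}\le2m_1\sqrt{s_0}$. Also $\omega'(W)\le W=z\cdot m\le|m|\Gamma/(\kappa m_1)$, and $|m|\le\min(2,\sqrt P\,m_1)$. Hence

$$m_1W\le C\Gamma,\qquad W\le C\sqrt P\,\Gamma .\tag{23}$$

These bounds and (20) give

$$P\,\mathcal L\,\omega(W)\ge-C\big(P\sqrt{s_0}+P\rho+P^{3/2}\alpha\big)\Gamma+PQ=-o(\Gamma)+PQ .\tag{24}$$

At $m=0$ we have $\omega(W)=0$, so $\mathcal L\,\omega(W)\ge0$.

*The term $M^3$.* By convexity, $\mathcal LM^3\ge3m_1^2D_1$, and $|D_1|\le2$.

*States with $y<r/4$.* By (2), $\nabla^2F\le-(r/5)\mathrm{Id}$ along every flip, for large $N$. So

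$$\mathcal L(-F)\ge\Gamma+c\,\alpha\,\frac1N\sum_ip_i .$$

If $t=0$, all $p_i$ equal $\frac12$. Otherwise $|D|\ge|\Phi_N(t)|-|m|\ge\frac14$, and (R1) gives $\sum_ip_i\ge cN$. Moreover $\Gamma\ge|t|/4\ge c|m|$, so the $M^3$ term of $\mathcal LV$ is at least $-o(\Gamma)$. With (24) we get $\mathcal LV\ge c\alpha\ge c/N$.

*States with $y\ge r/4$.* Here $Pm_1^2\ge r/4$, so $\alpha m_1^2\ge r/(4N)$. Along a flip, $\theta$ changes by $O(\sqrt P/N)$ and $\xi_i\cdot m$ changes by $O(\alpha)$. So (2) and (R1) give

$$\mathcal L(-F)\ge\Gamma-\frac C{N^2}\sum_i\big(P\max(\theta,0)+(\xi_i\cdot m)^2+1\big)\ge\Gamma-C\alpha\max(\theta,0)-\frac CN .$$

If $\theta>2m_1^2$, then $|t|\ge\theta|m|/2$, and (22) gives $\theta\le C\Gamma$. In all cases, therefore, $\mathcal L(-F)\ge(1-o(1))\Gamma-C_0\alpha m_1^2$, with $C_0$ independent of $K_1$ and $K_2$. Collecting the three terms,

$$\mathcal LV\ge\tfrac12\Gamma+\alpha m_1^2(3K_1D_1-C_0)+K_2PQ .\tag{25}$$

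We show that the right side is at least $\alpha m_1^2$.

If $\Gamma>\kappa$, this is clear for large $N$. If $W>s_0/2$, then (23) gives $\Gamma\ge cm_1s_0$, which is much larger than $\alpha m_1^2$ by (20). In the remaining case Lemma 4(iii) applies. Its first alternative, $D_1\ge\kappa$, is settled by choosing $3K_1\kappa=C_0+1$.

Consider the second alternative. We have $|z|^2\le m_1^2W\le m_1^2s_0$, so $|\xi_i\cdot z|\le\sqrt{Ps_0}\,m_1=o(m_1)$. Also $\alpha=o(m_1)$. Hence at least $\kappa N$ unstable neurons have

$$w_i=-\frac2NS_i\,\xi_i\cdot(2m_1v+4z)+O(\alpha/N)\ge\frac{\kappa m_1}N .$$

The bracket in $Q$ increases with $w_i\ge0$, and it equals $w_i^2/2$ while $W+w_i\le s_0$. Each of these neurons thus contributes at least $\frac14(\kappa m_1/N)^2$ to $Q$, so $PQ\ge\kappa^3\alpha m_1^2/4$. Choosing $K_2\kappa^3/4=C_0+6K_1+1$ completes the proof of (21).

*Conclusion.* By (21), $V$ gains at least $c/N^2$ per update on average until $M>1-\delta$. As $V$ is bounded, optional stopping shows that this takes at most $CN^2$ updates on average.

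The state is then within distance $\delta N/2$ of some $\pm\xi^\mu$. By (19) and optional stopping, the distance reaches 0 before exceeding $\delta N$ with probability at least $\frac12$. The mean time until one of these two things happens is at most $N^2$. If the distance exceeds $\delta N$, the argument starts again. The mean number of attempts is at most 2, so the mean total number of updates is at most $CN^2$. ∎

## 5 CONCLUSIONS

Under the dynamics (3), a single fourth order term with mixed memories removes every spurious attractor of the Hopfield network, at loads of order $N/\ln N$, as soon as its weight exceeds 2. For smaller positive weights the triple mixtures remain stable. Above the threshold, the only spurious solutions of the mean field equations are symmetric mixtures and states with no large overlap, and the network can leave all of them. The price in the load that we guarantee is the factor $(\varepsilon-1)^{-2}$ relative to the Hopfield value $N/(4\ln N)$. This factor tends to 1 as $\varepsilon$ decreases to 2.

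The results have definite limits. The value $\varepsilon=2$ itself is not treated. At extensive load, Theorem 3 describes the energy landscape and the allowed paths, and it does not assert that trajectories stop. Theorems 1 and 2 use the self couplings. Under the strict energy descent used in the simulations of ref. [6], the network might stop in a shallow spurious minimum. For that rule we have shown only that such minima have depth $O(P)$.

The main open problem is the convergence time when $P$ is much larger than $N^{1/3}$. Our proof uses the worst case bound $\rho$ for the cross talk, and this is too crude to show that fluctuations carry the network quickly away from a symmetric mixture at such loads.
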